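# MINIMAX RATES FOR ADDITIVE DIMENSION REDUCTION UNDER THE LINEARITY CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Under a linearity condition, kernel additive sliced inverse regression estimates an index with Sobolev components of order $m$ at essentially the regression rate $n^{-2m/(2m+1)}$. We find the minimax rate in this model, over sufficiently large smoothness balls, for fixed dimension $p$, a discrete response, and a nondegenerate design on a cube with a $\gamma$-Hölder density. With one index and $p\ge3$, the rate is $n^{-2\beta/(2\beta+1)}$, where $\beta=\max(m,\gamma)$. The known exponent is thus sharp exactly when $\gamma\le m$. With $r$ indices, $p\ge3r+3$, and $N\ge n$ observations of the predictor, the rate is $n^{-1}+N^{-2\beta/(2\beta+1)}$. The reason is that, under linearity, the design determines an additive index up to finitely many parameters. We show that linearity fails for continuous additive indices whenever the support of the design is the whole cube. The lower bounds use a family of dependent designs for which it holds exactly.

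*Key words and phrases:* Additive kernel, linearity condition, minimax lower bound, nonlinear dimension reduction, sliced inverse regression.

## 1. Introduction

In nonlinear sufficient dimension reduction (SDR), a response $Y$ depends on a $p$-dimensional predictor $X$ through an $R^r$-valued index $h$, in the sense that $Y\perp X\mid h(X)$. Kernel versions of sliced inverse regression (SIR; Li (1991)) look for the coordinates of $h$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ (Wu (2008); Yeh, Huang, and Lee (2009)). They are justified by the linearity condition

$$E[u(X)\mid h(X)]\ \text{ is an affine function of } h(X)\text{ for every }u\in\mathcal H. \tag{1.1}$$

Lee, Li, and Chiaromonte (2013) removed this condition for spaces that are dense in $L^2(P_X)$. Spaces of additive functions are generally not dense.

Lian and Wang (2016) proposed kernel additive SIR (KASIR). For a bounded kernel with eigenvalues of order $j^{-d}$ and a discrete response, they showed under (1.1) that a simple leading direction is estimated with squared error $O_p(c_nn^{-d/(d+1)})$, where $c_n$ diverges arbitrarily slowly. The additive Sobolev kernel of order $m$ has $d=2m$, which gives the optimal exponent of additive regression (Stone (1985)). They gave no lower bound.

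Minimax lower bounds are known for linear SIR (Lin et al. (2021)) and for functional SIR (Chen et al. (2023)), where the rate is that of functional linear regression. Choi, Tang, and Li (2026) gave upper bounds in the RKHS norm for generalized SIR. Horowitz and Mammen (2007) attained the univariate regression rate for an additive index with a smooth unknown link, without assuming (1.1). These results suggest that the regression rate is also optimal under (1.1). The usual proof would fix the design and perturb the index, but such perturbations destroy (1.1).

We show that the obstacle is real. For a nondegenerate Hölder design on a cube, the additive indices in a Sobolev ball that satisfy (1.1) form a finite-dimensional set, and they are at least as smooth as the design density. A smoother design or additional unlabeled predictors therefore improve the exponent, although neither does so in additive regression over a Sobolev ball. In linear SDR, the effect of the linearity condition on asymptotic efficiency was studied by Ma, Jiang, and Henmi (2020). Design smoothness also enters the additive regression rates of Ferrere, Gamboa, and Loubes (2026). Their function class is defined through the marginal densities, and the smaller of two smoothness indices sets their rate. Here the larger one does.

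In Section 2, we state the minimax theorem, allowing a small violation of (1.1), and define an estimator that attains the upper bound. Section 3 studies which designs admit (1.1). Section 4 gives the examples behind the lower bounds. It also gives a product kernel with the same eigenvalue decay for which even a known design does not improve on the regression rate. Section 5 discusses limitations. The two theorems are proved in the supplementary material at the end.

## 2. Minimax Rate for the Additive Kernel

Let $Q=[-1,1]^p$, and let $\mathcal A$ be the space of square integrable additive functions $u(x)=\sum_ju_j(x_j)$ on $Q$. We identify the components by requiring $\int u_j=0$ for $j\ge2$. For an integer $m\ge1$, let $K_m$ be a reproducing kernel of the Sobolev space $W^m$ on $[-1,1]$. The RKHS $\mathcal H$ of $\sum_jK_m(x_j,y_j)$ consists of the $u\in\mathcal A$ with components in $W^m$. Put

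$$\mathcal G=\Big\{g=(g^{(1)},\ldots,g^{(r)})^T:\ \sum_i\|g^{(i)}\|_{\mathcal H}^2\le B^2\Big\},$$

and write $g=\sum_jg_j(x_j)$ with $R^r$-valued components $g_j$.

We write $Pu=Eu(X)$. The $L^2$ norms for Lebesgue measure and for $P_X$ are $\|\cdot\|$ and $\|\cdot\|_P$, and $|\cdot|$ is the Euclidean or operator norm. The Hölder space $C^\gamma$ consists, for integer $\gamma$, of the $\gamma$ times continuously differentiable functions. We fix $p$, $r$, $H\ge r+1$, $m$, $\gamma>0$ and $B$. Positive constants $c$ and $C$ depend only on these. Let $\mathcal P_\eta$ be the class of pairs $(P,h)$ with the following properties.

(A) $X$ has a density $w$ on $Q$ with $\|w\|_{C^\gamma}\le B$, and $\|u\|^2\le B\|u\|_P^2$ for all $u\in\mathcal A$.

(B) $h\in\mathcal G$, $Ph=0$ and $P[hh^T]=I$.

(C) $Y$ takes values in $\{1,\ldots,H\}$, and $Y\perp X\mid h(X)$.

(D) The eigenvalues of $Cov(E[h(X)\mid Y])$ are at least $1/B$.

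(E$_\eta$) If $u\in\mathcal A$, $Pu=0$ and $P[uh]=0$, then $E\,|E[u(X)\mid h(X)]|\le\eta\|u\|_P$.

Assumption (A) excludes concurvity. It bounds the marginal densities $w_j$ below by $1/B$, but allows $w$ to vanish. It also makes $\|\cdot\|$ and $\|\cdot\|_P$ equivalent on $\mathcal A$, so the additive kernel has eigenvalues of order $j^{-2m}$ by the min-max principle. Assumption (D) is the usual coverage condition. Since $\mathcal H$ is dense in $\mathcal A$, (E$_0$) is exactly (1.1). For $r=1$, every member of $\mathcal P_0$ therefore satisfies the assumptions of Lian and Wang (2016, Theorem 1).

Applying (E$_\eta$) to the residual $u-Pu-P[uh]^Th$ shows that it is equivalent to

$$\big|P[u\psi(h)]-Pu\,P\psi(h)-P[uh]^TP[h\psi(h)]\big|\le\eta\|u\|_P\|\psi(h)\|_\infty \tag{2.1}$$

for all $u\in\mathcal A$ and all bounded $\psi$. Thus $\eta$ bounds the distance from the best additive approximation of a slice probability to the span of $1$ and $h$. This distance is the source of asymptotic bias in KASIR.

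We observe $n$ independent copies of $(X,Y)$ and $N-n\ge0$ further independent copies of $X$. The minimax risk is

$$\mathcal R(n,N,\eta)=\inf_{\hat h}\sup_{(P,h)\in\mathcal P_\eta}E\min_O\|O\hat h-h\|_P^2,$$

where $O$ ranges over the $r\times r$ orthogonal matrices. For $r=1$ the loss is the squared error up to sign.

**Theorem 1.** *Let $\beta=\max(m,\gamma)$, $N\ge n\ge1$ and $\eta\ge0$.*

(i) *The estimator defined by (2.2) below, which does not depend on $\eta$, has risk at most $C\{n^{-1}+N^{-2\beta/(2\beta+1)}+\eta^2\}$ over $\mathcal P_\eta$.*

(ii) *Suppose $B\ge B_0(p,r,H,m,\gamma)$. If $p\ge3r$, then*

$$\mathcal R(n,N,\eta)\ge c\big\{N^{-2\beta/(2\beta+1)}+\min(\eta^2,n^{-2m/(2m+1)})\big\}.$$

*If $p\ge3r+3$, then also $\mathcal R(n,N,\eta)\ge c/n$.*

For large $B$ and $p\ge3r$, the theorem gives

$$\mathcal R(n,n,0)\asymp n^{-2\beta/(2\beta+1)}.$$

If $\gamma\le m$, the only possible improvement on the rate of Lian and Wang is thus the removal of $c_n$. If $\gamma>m$, the exponent improves. For $r=1$ this covers every dimension in which $\mathcal P_0$ is nonempty, by Proposition 1 below.

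For large $B$, $p\ge3r+3$ and $\eta\le n^{-m/(2m+1)}$, we have

$$\mathcal R(n,N,\eta)\asymp n^{-1}+N^{-2\beta/(2\beta+1)}+\eta^2.$$

This is the range of $\eta$ in which the bound $\eta^2$ on the squared bias does not exceed the regression rate. Whenever $\eta^2$ is negligible relative to that rate, the rate can be beaten by taking $N/n\to\infty$.

The upper bound follows from a statement that does not involve $Y$. Let $\mathcal A_k\subset\mathcal A$ consist of the functions whose components are polynomials of degree at most $k$, and let $\Pi_k$ be the $L^2(P_X)$ projection onto it, applied coordinatewise. For a constant $t>0$, $g\in\mathcal G$, a unit vector $a\in R^r$ and $u\in\mathcal A$, define

$$D(g;a,u)=P[ue^{ta^Tg}]-Pu\,Pe^{ta^Tg}-P[ug]^TP[ge^{ta^Tg}],$$

$$\Lambda_L(g)=\sup_{|a|=1}\ \sup_{u\in\mathcal A_L,\|u\|\le1}|D(g;a,u)|+\inf_{v\in\mathcal A_L^r}\|g-v\|.$$

The first term of $\Lambda_L$ measures the failure of linearity at $g$. Note that $\Lambda_L(Og)=\Lambda_L(g)$ for orthogonal $O$.

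**Theorem 2.** *There are positive constants $t,k_0,\eta_0$ and $C$ such that the following hold under (A), (B) and (E$_\eta$) with $\eta\le\eta_0$.*

(i) *For all $g\in\mathcal G$ and $L\ge1$,*

$$\|g-h\|\le C\{\|\Pi_{k_0}(g-h)\|_P+\Lambda_L(g)+\Lambda_L(h)\}.$$

(ii) *If $\gamma>1$, there is an additive $h^*$ with $\|h^*\|_{C^\gamma}\le C$ and $\|h-h^*\|\le C\eta$.*

Suppose $g$ and $h$ both satisfy (B) and (E$_0$) for one design satisfying (A). Letting $L\to\infty$ gives $\|g-h\|\le C\|\Pi_{k_0}(g-h)\|_P$. Hence at most $r(pk_0+1)$ numbers remain to be learned from the responses.

To see the idea, take $r=1$ and add a small, rapidly oscillating $\zeta(x_j)$ to $h$. The conditional moment equation behind (2.1) changes by about $\{E[\psi'(h)\mid X_j]-P[h\psi(h)]\}\zeta$. For a normal index, the factor in braces would have mean zero by Stein's identity. Our index is bounded, and we construct a $\psi$ that makes the factor positive. The same Stein discrepancy underlies independent component analysis (Hyvärinen (1999)) and non-Gaussian component analysis (Blanchard et al. (2006)).

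The estimator combines the linearity equations with a fixed number of SIR equations. Write $1_y=1\{Y=y\}$. For $g\in\mathcal G$ and $\mathbf c=(c_1,\ldots,c_H)$ with $c_y\in R^r$ and $|c_y|\le1$, put

$$\Delta(g,\mathbf c)=\Lambda_L(g)+|P[gg^T]-I|+\max_y\sup_{u\in\mathcal A_k,\|u\|\le1}\big|P[u1_y]-Pu\,P1_y-P[ug]^Tc_y\big|. \tag{2.2}$$

Here $L=\lceil N^{1/(2\beta+1)}\rceil$, and $k$ is a large constant. Form $\hat\Delta$ by replacing $P$ with the empirical measure $P_N$ of all predictors in the first two terms, and with the empirical measure $P_n$ of the labeled sample in the third. Let $(\hat h,\hat{\mathbf c})$ minimize $\hat\Delta$. A measurable minimizer exists because the criterion is continuous and $\mathcal G$ is compact in the uniform norm.

## 3. Designs Satisfying the Linearity Condition

For linear indices, the linearity condition holds under elliptical symmetry (Eaton (1986)), and it holds approximately for most directions in high dimensions (Hall and Li (1993)). For additive kernels it is much more restrictive.

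**Proposition 1.** (i) *If the support of $X$ is $Q$, no continuous additive $h$ with $Ph=0$ and $P[hh^T]=I$ satisfies (1.1). Moreover, (A), (B) and (E$_\eta$) imply $\min_Qw\le C\eta$.*

(ii) *If $r=1$ and $p\le2$, then $\mathcal P_0$ is empty.*

**Proof.** (i) The convex hull of $h(Q)$ is compact with nonempty interior. It therefore has affinely independent extreme points $e_i=h(z^i)$, $i=0,\ldots,r$. Suppose $h(x)=e_i$. Exchanging the $j$th coordinates of $x$ and $z^i$ shows that both points $e_i\pm\{h_j(x_j)-h_j(z^i_j)\}$ lie in $h(Q)$. Hence $h_j(x_j)=h_j(z_j^i)$.

Choose $j$ with $h_j$ nonconstant, and put

$$u(x)=\prod_{i=0}^r|h_j(x_j)-h_j(z^i_j)|,\qquad \ell(s)=Pu+P[uh]^Ts.$$

The function $u$ is continuous and nonnegative, and it vanishes on each set $\{h=e_i\}$. It is not identically zero, since $h_j$ has infinite range. Condition (1.1) extends to $u$ by uniform approximation. With $V=\{|h-e_i|<\tau\}$, (2.1) gives

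$$|E[u-\ell(h)\mid V]|\le\eta\|u\|_P/P(V). \tag{3.1}$$

If $\eta=0$ and the support is $Q$, letting $\tau\to0$ gives $\ell(e_i)=0$ for every $i$. Then $\ell=0$, so $Pu=0$, a contradiction.

If the second assertion fails, there is a sequence $(w^\nu,h^\nu,\eta_\nu)$ with $\min w^\nu>\nu\eta_\nu$. Along a subsequence, $w^\nu\to w$ and $h^\nu\to h$ uniformly. Define $e_i$, $u$ and $\ell$ from this limit. For fixed $\tau$, the set $\{|h^\nu-e_i|<\tau\}$ eventually contains a fixed nonempty open set. The right side of (3.1) for the $\nu$th model therefore tends to zero. Letting $\nu\to\infty$ and then $\tau\to0$ again gives $Pu=0$, which contradicts $w_j\ge1/B$.

(ii) Let $U_j=h_j(X_j)$ and $S=U_1+U_2$, with $U_2=0$ if $p=1$. Then

$$S^3=3S(U_1^2+U_2^2)-2(U_1^3+U_2^3).$$

Conditioning on $S$ shows that $S^3$ almost surely equals a polynomial in $S$ of degree at most two. So $S$ takes at most three values, and $h$ is constant on every box on which $w>0$. Since $w_j>0$ everywhere, each $h_j$ is locally constant. This contradicts $Ph^2=1$. ∎

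Part (i) rules out exact linearity for independent predictors supported on intervals. It also rules it out for the Gaussian copula design in the simulations of Lian and Wang (2016).

Three predictors are nevertheless enough. We need triples whose transformed coordinates sum to $s$ and whose marginal densities are affine in $s$. Constructing variables with given marginals and a constant sum is the problem of complete mixability (Gaffke and Rüschendorf (1981); Wang and Wang (2011)). For a lower bound, the solution must also be smooth in $s$ and stable under changes in the transformation.

Fix an even $C^\infty$ density $\chi$ supported in $[-1/20,1/20]$ with $\chi(0)>0$, and a small $s_0\in(0,1/20]$. Call a continuous function $\delta$ on $[-1,1]$ *admissible* if it is supported in $[3/4,1]$, $\|\delta\|_\infty\le s_0$, and $\int\delta=\int x\delta=0$. Put $\phi(x)=x+\delta(x)$.

Given $|s|\le s_0$ and a density $q$ on $[-1,1]$, draw $Z\sim q$ and $V\sim\chi$ independently. Let $(X_1,X_2,X_3)$ be a uniformly random permutation of

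$$\Big(Z,\ \frac{s-\phi(Z)}2+V,\ \frac{s-\phi(Z)}2-V\Big). \tag{3.2}$$

The last two entries lie in $[-0.6,0.6]$, where $\phi(x)=x$. Hence $\sum_{j=1}^3\phi(X_j)=s$.

**Proposition 2.** *If $s_0$ is small enough, there are densities $q=q_\delta(s,\cdot)\ge1/4$ for which each $X_j$ has density $\nu(x)+sx/2$. The function $\nu$ depends on neither $s$ nor $\delta$, and it is constant on $[3/4,1]$. Every derivative of $q_\delta(s,x)$ in $(s,x)$ is bounded uniformly over admissible $\delta$, and $\|q_\delta-q_{\delta'}\|_\infty\le C\|\delta-\delta'\|$ for admissible $\delta$ and $\delta'$.*

**Proof.** Define $T=T_{s,\delta}$ by

$$Tq(y)=\int_{-1}^1\chi\Big(y-\frac{s-\phi(x)}2\Big)q(x)\,dx.$$

Each $X_j$ has density $(q+2Tq)/3$. Let $q_*\equiv1/2$ and $\nu=(q_*+2T_{0,0}q_*)/3$. The density $\nu$ is even and equals $1/6$ on $[3/4,1]$. We have to solve $(I+2T)(q-q_*)=z$, where

$$z=3(\nu+sx/2)-(q_*+2Tq_*)=3sx/2+2(T_{0,0}-T)q_*.$$

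The function $z$ has the smoothness and Lipschitz properties asserted for $q_\delta$, and $\|z\|_\infty\le Cs_0$. Clearly $\int z=0$. Admissibility gives $3\int\phi(\nu+sx/2)=s$, while (3.2) with $q=q_*$ gives $\int\phi(q_*+2Tq_*)=s$. Hence $\int\phi z=0$.

Let $\chi_i$ be the density of $\sum_{l=0}^{i-1}(-1/2)^lV_l$, for independent $V_l\sim\chi$. It is the convolution of $\chi$ with a probability measure, so its derivatives are bounded uniformly in $i$. Put $\lambda_i=\{1-(-1/2)^i\}/3$. Since $\phi(x)=x$ on the support of every $Tq$, we have for $i\ge1$

$$\begin{aligned}T^iz(y)&=\int\chi_i\big(y-\lambda_is-(-1/2)^i\phi(x)\big)z(x)\,dx\\&=4^{-i}\int\!\!\int_0^1(1-\tau)\,\chi_i''\big(y-\lambda_is-\tau(-1/2)^i\phi(x)\big)\phi(x)^2z(x)\,d\tau\,dx.\end{aligned}$$

The second equality is Taylor's formula, with $\int z=\int\phi z=0$. It shows that $\|T^iz\|_\infty\le C4^{-i}s_0$. It also shows that each derivative of $T^iz$ in $(s,y)$, and its Lipschitz constant in $\delta$, is $O(4^{-i})$. Therefore

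$$q_\delta=q_*+\sum_{i\ge0}(-2)^iT^iz$$

solves the equation, integrates to one, and has the stated regularity. Finally, $|q_\delta-1/2|\le Cs_0\le1/4$ for small $s_0$. ∎

## 4. Examples

### 4.1. Additive indices

Let $r'\in\{r,r+1\}$ with $3r'\le p$. Fix a spherically symmetric density $\omega$ on $R^{r'}$, supported in $\{|s|\le s_0/2\}$, with $\sqrt\omega\in C^\infty$ and $\omega(0)>0$. Write $\sigma^2I$ for its covariance.

Draw $S\sim\omega$. Given $S$, generate $r'$ independent triples as in Proposition 2, the $i$th with $s=S_i$ and perturbation $\delta_i$, where $\delta_1=\delta$ and $\delta_i=0$ for $i>1$. Let the other $p-3r'$ predictors be independent and uniform. Then $S=f_\delta(X)$, where

$$f_\delta=f_0+\xi_\delta\mathbf e_1,\qquad \xi_\delta(x)=\delta(x_1)+\delta(x_2)+\delta(x_3).$$

Here $f_0(x)$ is the vector of sums of the triples, and $\mathbf e_i$ is the $i$th unit vector.

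The map from $(Z,s,V)$ to (3.2) preserves Lebesgue measure. So $X$ has density

$$w_\delta(x)=2^{3r'-p}\omega(s)\prod_{i=1}^{r'}\Big\{\frac13\sum_{j\in\text{triple }i}q_{\delta_i}(s_i,x_j)\,\chi\Big(\frac{x_{j'}-x_{j''}}2\Big)\Big\},\qquad s=f_\delta(x), \tag{4.1}$$

where $j'$ and $j''$ are the other two members of the triple. The formula holds on all of $Q$, because a nonzero term forces $|x_{j'}|,|x_{j''}|\le0.65$, where $\delta$ vanishes.

By Proposition 2, $E[u(X)\mid S]$ is affine in $S$ for every $u\in\mathcal A$. If $U$ is an $r'\times r$ matrix with orthonormal columns, spherical symmetry gives $E[S\mid U^TS]=UU^TS$. Hence $h=U^Tf_\delta/\sigma$ is standardized and satisfies (E$_0$) under $w_\delta$.

Nearby designs satisfy approximate linearity. Let $w$ satisfy (A), let $|\psi|\le1$, and let $\ell(h)$ be the affine least squares fit to $\psi(h)$ under $w_\delta$. The coefficients of $\ell$ are bounded by one, and $(\psi-\ell)(h)$ is orthogonal to $\mathcal A$ under $w_\delta$. If $u\in\mathcal A$ is orthogonal to $1$ and $h$ under $w$, then

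$$\Big|\int u\,\psi(h)\,w\Big|=\Big|\int u\,(\psi-\ell)(h)\,(w-w_\delta)\Big|\le C\|u\|\,\|w-w_\delta\|. \tag{4.2}$$

After standardization, $h$ thus satisfies (E$_\eta$) under $w$ with $\eta=C\|w-w_\delta\|$. Mixing $w_0$ with a small amount of the uniform density shows that the bound $\min w\le C\eta$ has the right order when $p\ge3r$ and $B$ is large.

### 4.2. A product kernel

For a known design and $\eta=0$, Theorem 1 gives risk $O(1/n)$, since unlabeled predictors can then be simulated. This does not follow from the decay of the eigenvalues. Let $X$ be uniform on $[-1,1]^2$, and take

$$K(x,y)=\cos\{\pi(x_1-y_1)\}K_m(x_2,y_2).$$

This kernel is bounded, and its eigenvalues are also of order $j^{-2m}$.

**Proposition 3.** *For every $\delta\in W^m$, the index $h_\delta(x)=\sqrt2\cos\{\pi x_1-\delta(x_2)\}$ lies in the RKHS of $K$ and satisfies (1.1) for that space. For the binary models $P(Y=1\mid X)=1/2+h_\delta(X)/4$ with $\|\delta\|_{W^m}\le1$, the minimax squared error up to sign is at least $cn^{-2m/(2m+1)}$.*

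**Proof.** The RKHS consists of the functions $a(x_2)\cos\pi x_1+b(x_2)\sin\pi x_1$ with $a,b\in W^m$, so it contains $h_\delta$. Modulo $2\pi$, the angle $\Theta=\pi X_1-\delta(X_2)$ is uniform and independent of $X_2$. Any member of the RKHS can be written as $\tilde a(X_2)\cos\Theta+\tilde b(X_2)\sin\Theta$. Its conditional mean given $\cos\Theta$ is $(P\tilde a)\cos\Theta$, which proves (1.1). The lower bound is proved at the end of Section S3. ∎

## 5. Conclusion and Discussion

In the model (A)–(E$_0$), with $p\ge3r$ and $B$ large, the regression exponent is optimal for a labeled sample exactly when $\gamma\le m$. Even then, the nonparametric part of the risk is the cost of learning the distribution of $X$. The eigenvalues of the kernel give an upper bound on the risk but, at least for a known design, they do not determine the optimal rate.

Our estimator serves to establish the rate. It minimizes a nonconvex criterion and uses $m$, $\gamma$ and $B$, and we make no claim about its computation. The constants depend on $p$, so the results do not cover growing dimension.

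Some cases remain open. We proved the necessity of the term $1/n$ only for $p\ge3r+3$. For $r\ge2$, we do not know the smallest $p$ for which exact linearity is possible. The lower bounds for the additive kernel use nonperiodic Sobolev functions. Finally, the bounds in Theorem 1 do not match when $\eta\gg n^{-m/(2m+1)}$.

## Supplementary Materials

We use Jackson's theorems (DeVore and Lorentz (1993, Chapter 7)). Polynomials of degree $k$ approximate the unit ball of $W^m$ within $Ck^{-m}$ in $L^2$, and the unit ball of $C^\gamma[-1,1]$ within $Ck^{-\gamma}$ uniformly.

Put $\alpha=\min(\gamma,1/2)$. The components of functions in $\mathcal G$ are bounded in $W^m$, and hence in $C^\alpha$. Let $M\ge1$ bound $|g(x)|$ over $g\in\mathcal G$ and $x\in Q$.

### S1. Proof of Theorem 2

Let $da$ be the uniform probability measure on the unit sphere of $R^r$. Define

$$\psi_a(s)=\frac{e^{ta^Ts}}{Pe^{ta^Th}},\qquad\Psi(s)=\frac1t\int a\,\psi_a(s)\,da,\qquad A_g=P[\Psi(g)g^T].$$

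The denominator is at least one by Jensen's inequality. The Jacobian of $\Psi$ is $\Psi'=\int aa^T\psi_a\,da$.

**Lemma 1.** *There are positive constants $\kappa,t,\eta_0$ such that, for $\eta\le\eta_0$, all $j$ and all $x\in[-1,1]$,*

$$E[\Psi'(h)\mid X_j=x]\succeq2\kappa I,\qquad |A_h|\le\kappa/p.$$

**Proof.** Choose $\kappa=\kappa(r,M)>0$ so that the integral of $aa^T$ over the cap $\{|a-a_0|\le1/(4M^2)\}$ is at least $4\kappa I$, for every unit vector $a_0$. Set $t=pM/\kappa$.

The tilted mean $\mu_a=P[h\psi_a(h)]$ satisfies $|\mu_a|\le M$. Since $A_h=t^{-1}\int a\mu_a^T\,da$, we get $|A_h|\le\kappa/p$. Also $a^T\mu_a\ge0$, because it is the covariance of $a^Th$ with an increasing function of $a^Th$.

Let $b(x)=E[h\mid X_j=x]$. Applying (2.1) to functions of $x_j$ shows that

$$E[\psi_a(h)\mid X_j=x]-1-\mu_a^Tb(x)$$

has $L^2$ norm at most $C\eta$. By (A) and (B), it is bounded in $C^\alpha$. Its absolute value is therefore at most $1/4$ everywhere if $\eta_0$ is small.

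Fix $x$ and write $b(x)=|b(x)|a_0$ with $|a_0|=1$. On the cap around $a_0$,

$$\mu_a^Tb(x)\ge|b(x)|\,\mu_a^T(a_0-a)\ge-1/4.$$

Thus $E[\psi_a(h)\mid X_j=x]$ is at least $1/2$ on the cap, and it is nonnegative elsewhere. Integrating against $aa^T\,da$ completes the proof. ∎

**Proof of (i).** Put $\zeta=g-h$ and $\epsilon=\|\Pi_k\zeta\|_P+\Lambda_L(g)+\Lambda_L(h)$. We show that

$$\epsilon<k^{-\alpha}\|\zeta\| \tag{S.1}$$

is impossible when $k$ equals a large constant $k_0$. The constants below do not depend on $k$ or $L$. Assume (S.1).

*Step 1: smooth test functions.* Let $u\in\mathcal A$ have components of $C^\alpha$ norm at most one. Approximating $u$ from $\mathcal A_k$ gives

$$|P[u\zeta]|\le C\epsilon+Ck^{-\alpha}\|\zeta\|\le Ck^{-\alpha}\|\zeta\|. \tag{S.2}$$

Applying this to the coordinates of $\zeta$ gives $\|\zeta\|\le Ck^{-\alpha}$. The univariate inequality $\|v\|_\infty^2\le C\|v\|\|v\|_{W^1}$ then gives $\|\zeta\|_\infty\le Ck^{-\alpha/2}$.

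*Step 2: cross terms.* Fix $j$ and a univariate $\varphi$ with $\|\varphi\|_{C^\alpha}\le1$. By (A) and the Riesz theorem, there is $u\in\mathcal A$ with $\|u\|\le C$ such that $P[uv]=\int\varphi v_j$ for all $v\in\mathcal A$. Taking $v$ to depend on $x_l$ alone gives

$$w_l(x_l)u_l(x_l)+\sum_{i\ne l}\int w_{li}(x_l,x_i)u_i(x_i)\,dx_i=1\{l=j\}\varphi(x_l)+d_l.$$

Here $w_{li}$ is a bivariate marginal density, and $d_l$ is a constant with $|d_l|\le1$. The integrals are bounded in $C^\alpha$, and $w_l\ge1/B$. So $\|u_l\|_{C^\alpha}\le C$, and (S.2) yields

$$\Big|\int\varphi\zeta_j\Big|\le Ck^{-\alpha}\|\zeta\|.$$

For $l\ne j$, the function $x_j\mapsto\int\Psi'(h(x))\zeta_l(x_l)w(x)\,dx_{-j}$ has $C^\alpha$ norm at most $C\|\zeta\|$. Applying the last display to its coordinates gives $|P[\zeta_j^T\Psi'(h)\zeta_l]|\le Ck^{-\alpha}\|\zeta\|^2$. For the terms with $l=j$, we use Lemma 1 and $\sum_j\|\zeta_j\|_P^2\ge\|\zeta\|_P^2/p$. Altogether,

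$$P[\zeta^T\Psi'(h)\zeta]\ge\frac{2\kappa}p\|\zeta\|_P^2-Ck^{-\alpha}\|\zeta\|^2. \tag{S.3}$$

*Step 3: the linearity equations.* For $u\in\mathcal A^r$, put

$$G(g,u)=\frac1t\int\frac{D(g;a,a^Tu)}{Pe^{ta^Th}}\,da=P[u^T\Psi(g)]-(Pu)^TP\Psi(g)-\langle P[ug^T],A_g\rangle,$$

where $\langle\cdot,\cdot\rangle$ is the trace inner product. Then

$$\begin{aligned}G(g,\zeta)-G(h,\zeta)={}&P[\zeta^T\{\Psi(g)-\Psi(h)\}]-P[\zeta^TA_h\zeta]\\&-(P\zeta)^TP[\Psi(g)-\Psi(h)]-\langle P[\zeta g^T],A_g-A_h\rangle.\end{aligned}$$

The first term differs from the left side of (S.3) by at most $C\|\zeta\|_\infty\|\zeta\|^2$. The second is at least $-(\kappa/p)\|\zeta\|_P^2$. By (S.2), the last two are at most $Ck^{-\alpha}\|\zeta\|^2$ in absolute value. Therefore

$$G(g,\zeta)-G(h,\zeta)\ge\frac\kappa p\|\zeta\|_P^2-Ck^{-\alpha/2}\|\zeta\|^2. \tag{S.4}$$

For an upper bound, let $\bar\zeta$ be the Lebesgue projection of $\zeta$ onto $\mathcal A_L^r$. The definition of $\Lambda_L$ gives $\|\zeta-\bar\zeta\|\le\epsilon$ and $|G(g,\bar\zeta)|+|G(h,\bar\zeta)|\le C\epsilon\|\zeta\|$. Also $|G(g,u)-G(h,u)|\le C\|u\|\|\zeta\|$ for every $u$. Using this with $u=\zeta-\bar\zeta$, we get

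$$G(g,\zeta)-G(h,\zeta)\le C\epsilon\|\zeta\|\le Ck^{-\alpha}\|\zeta\|^2.$$

Since $\zeta\ne0$ by (S.1), this contradicts (S.4) and (A) for large $k=k_0$. Hence $\|\zeta\|\le k_0^\alpha\epsilon$. ∎

**Proof of (ii).** Let $\tilde\Psi(s)=\Psi(s)-P\Psi(h)-A_hs$. For fixed $j$, define

$$F(x_j,v)=\int\tilde\Psi\Big(v+\sum_{l\ne j}h_l(x_l)\Big)w(x)\,dx_{-j},\qquad v\in R^r.$$

The variable $x_j$ enters only through $w$. So $F$ is bounded in $C^\gamma$ on bounded sets, and its second derivatives in $v$ are bounded there.

From now on write $x$ for $x_j$, and put

$$\rho(x)=F(x,h_j(x))=w_j(x)E[\tilde\Psi(h)\mid X_j=x].$$

By (2.1), $\|\rho\|\le C\eta$. Since $\rho$ is bounded in $C^\alpha$, we can make $\|\rho\|_\infty$ as small as needed by decreasing $\eta_0$.

Lemma 1 gives $y^T\partial_vF(x,h_j(x))y\ge\kappa|y|^2/B$. Hence there is a constant $c_1>0$ such that $y^T\partial_vF(x,v)y\ge\kappa|y|^2/(2B)$ on the ball $|v-h_j(x)|\le c_1$. On this ball $F(x,\cdot)$ is strictly monotone, and

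$$\{v-h_j(x)\}^TF(x,v)>0\quad\text{whenever}\quad|v-h_j(x)|>2B|\rho(x)|/\kappa.$$

Take $\eta_0$ so small that $2B\|\rho\|_\infty/\kappa\le c_1/2$. By Brouwer's theorem and monotonicity, $F(x,\cdot)$ has exactly one zero $h_j^*(x)$ in the ball. It satisfies $|h_j^*-h_j|\le2B|\rho|/\kappa$, so $\|h_j^*-h_j\|\le C\eta$.

By uniqueness and the continuity of $h_j$, the function $h_j^*$ agrees locally with the solution given by the implicit function theorem. Hence

$$(h_j^*)'(x)=-\{(\partial_vF)^{-1}\partial_xF\}(x,h_j^*(x)).$$

The expression in braces is bounded in $C^{\gamma-1}$ on a neighborhood of fixed size of the graph. This bounds $h_j^*$ in $C^1$ and then, by induction, in $C^\gamma$. Take $h^*=\sum_jh_j^*$. ∎

### S2. Proof of Theorem 1(i)

The loss is at most $4M^2$, so we may assume $\eta\le\eta_0$.

*Step 1: sampling error.* Let $\mathcal F$ consist of the functions $1$, $g^{(i)}$, $g^{(i)}g^{(l)}$, $e^{ta^Tg}$ and $g^{(i)}e^{ta^Tg}$, for $g\in\mathcal G$ and $|a|=1$. The space $W^m$ is a Banach algebra, and $e^{ta^Tg}=\prod_je^{ta^Tg_j}$. So each member of $\mathcal F$ is a sum of at most $p^2$ products $\prod_jF_j(x_j)$ with factors bounded in $W^m$. Hence $\mathcal F$ is bounded in the RKHS of the bounded kernel $K^\otimes(x,y)=\prod_jK_m(x_j,y_j)$.

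Let $\varphi_1,\ldots,\varphi_{pL+1}$ be a Lebesgue orthonormal basis of $\mathcal A_L$. By the reproducing property,

$$\begin{aligned}E\sup_{F\in\mathcal F}\ \sup_{u\in\mathcal A_L,\|u\|\le1}|(P_N-P)[uF]|^2&\le C\sum_lE\big\|(P_N-P)[\varphi_l(X)K^\otimes(\cdot,X)]\big\|_{K^\otimes}^2\\&\le\frac CN\sum_lP\varphi_l^2\le\frac{CL}N.\end{aligned}$$

The same bound holds with $(n,k)$ in place of $(N,L)$. It also holds for the labeled sample with $F=1_y$, by a direct variance calculation. The random terms of (2.2) are built from sums and products of such moments. In each product, one factor does not involve $u$ and is uniformly bounded. Hence $\mathcal Z=\sup|\hat\Delta-\Delta|$ satisfies

$$E\mathcal Z^2\le C(L/N+k/n).$$

Let $c_y^0=P[h1_y]$, so that $|c_y^0|\le1$. Apply (2.1) to the exponentials and, using (C), to $\psi(h)=P(Y=y\mid h)$. Bound the approximation term of $\Lambda_L(h)$ by Jackson's theorems, using Theorem 2(ii) if $\gamma>m$. This gives $\Delta(h,\mathbf c^0)\le C(\eta+L^{-\beta})$. Since $(\hat h,\hat{\mathbf c})$ minimizes $\hat\Delta$,

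$$\epsilon:=\Delta(\hat h,\hat{\mathbf c})+\Delta(h,\mathbf c^0)\le2\mathcal Z+C(\eta+L^{-\beta}). \tag{S.5}$$

*Step 2: from the criterion to the loss.* The constants in this step do not depend on $k$. Let $V=\sum_yc_y^0(c_y^0)^T$. Since $|c_y^0|\le MP(Y=y)$, assumption (D) gives, for every unit vector $a$,

$$\frac1B\le\sum_{y:P(Y=y)>0}\frac{(a^Tc_y^0)^2}{P(Y=y)}\le M\sum_y|a^Tc_y^0|\le M(Ha^TVa)^{1/2}.$$

So $|V^{-1}|\le C$. Put $A=V^{-1}\sum_yc_y^0\hat c_y^T$, which is bounded, and

$$v=A\hat h-h=V^{-1}\sum_yc_y^0\{\hat c_y^T\hat h-(c_y^0)^Th\}.$$

The last term of (2.2), at $(\hat h,\hat{\mathbf c})$ and at $(h,\mathbf c^0)$, gives $\|\Pi_kv\|_P\le C\epsilon$.

Write $\epsilon'=\epsilon+k^{-m}\|v\|$. Approximation from $\mathcal A_k$ gives $|P[vg^T]|\le C\epsilon'$ for all $g\in\mathcal G$. Now

$$AP[\hat h\hat h^T]A^T-I=P[v\hat h^T]A^T+P[hv^T],\qquad|P[\hat h\hat h^T]-I|\le\epsilon.$$

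Hence $|AA^T-I|\le C\epsilon'$, and the polar decomposition gives an orthogonal $O$ with $|A-O|\le C\epsilon'$.

For $\zeta=O\hat h-h$, it follows that $\|\zeta-v\|\le C\epsilon'$ and $\|\Pi_k\zeta\|_P\le C\epsilon'$. If $k\ge k_0$, Theorem 2(i) with $g=O\hat h$ gives $\|\zeta\|\le C\epsilon'$. Consequently $\|v\|\le C\epsilon+Ck^{-m}\|v\|$. Fix $k\ge k_0$ with $Ck^{-m}\le1/2$. Then $\epsilon'\le C\epsilon$, so $\|\zeta\|\le C\epsilon$. Squaring, and using (S.5) and the choice of $L$, completes the proof. ∎

### S3. Proofs of the lower bounds

We use Assouad's lemma in the following form (Tsybakov (2009, Theorem 2.12)). Let the laws of the data be indexed by $\theta\in\{-1,1\}^J$. Suppose the squared Hellinger distance $\int(\sqrt{dP_\theta}-\sqrt{dP_{\theta'}})^2$ is at most one whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator of $\theta$ has expected Hamming error at least $J/20$ for some $\theta$.

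Fix a nonzero $b\in C^\infty$, compactly supported in $(0,1)$, with $\int b=\int xb=0$. Put

$$\delta_\theta(x)=\varepsilon\sum_{i=1}^J\theta_i\,b\{J(4x-3)-i+1\}.$$

For small $\varepsilon$ these functions are admissible. With $d_H$ the Hamming distance, and for $\lambda\in\{m,\beta\}$,

$$\|\delta_\theta\|_{C^\lambda}\le C\varepsilon J^\lambda,\qquad\|\delta_\theta-\delta_{\theta'}\|^2=c\,\varepsilon^2d_H(\theta,\theta')/J. \tag{S.6}$$

The constants in this section do not depend on $B$, and $c_0>0$ is sufficiently small.

*Step 1: assumptions (A)–(D).* By (4.1) and Proposition 2, $\|w_\delta\|_{C^\gamma}\le C$ whenever $\|\delta\|_{C^\beta}\le1$. Let $\Omega\subset Q$ be the set on which every triple has a sum smaller than $s_1$ in absolute value and has two coordinates at distance less than $s_1$. If $s_1$ is a small constant and $\|\delta\|_\infty\le s_1$, then $w_\delta\ge c$ on $\Omega$. We claim that

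$$\|u\|^2\le C\int_\Omega u^2,\qquad u\in\mathcal A. \tag{S.7}$$

Otherwise there are $u^\nu\in\mathcal A$ with $\|u^\nu\|=1$ and $\int_\Omega(u^\nu)^2\to0$. A subsequence converges weakly to some $u\in\mathcal A$ that vanishes on $\Omega$. The components of $u$ are almost everywhere constant on the sides of every open box in $\Omega$. These sides cover $(-1,1)$ in each coordinate, so $u=0$.

The cross terms $\int_\Omega u_j^\nu u_l^\nu$, $j\ne l$, then tend to zero, because they are given by Hilbert–Schmidt operators. Each section $\Omega\cap\{x_j=x\}$ has measure bounded below, so $\sum_j\int_\Omega(u_j^\nu)^2\ge c$. This contradiction proves (S.7), and (A) follows for large $B$.

Choose $v_1,\ldots,v_H\in R^r$ with $\sum_yv_y=0$ and $\sum_yv_yv_y^T=I$. All indices below are standardized and bounded in $\mathcal H^r$. For each, set

$$P(Y=y\mid X)=1/H+\tau v_y^Th(X),$$

where the constant $\tau>0$ is so small that these probabilities are at least $1/(2H)$ on $Q$. Then $Cov(E[h\mid Y])=H\tau^2I$. So (B)–(D) hold for $B\ge B_0$.

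*Step 2: distances.* For two such models $(w,h)$ and $(w',h')$, the squared Hellinger distance between the laws of the data is at most

$$CN\|\sqrt w-\sqrt{w'}\|^2+Cn\|h-h'\|^2. \tag{S.8}$$

Expand (4.1) into $3^{r'}$ nonnegative terms. The square root of each is $\{\omega(s)\prod_iq_{\delta_i}(s_i,x_{j_i})\}^{1/2}$ times a bounded factor that does not depend on $\delta$. Recall that $\sqrt\omega$ is Lipschitz and $q_\delta\ge1/4$. Proposition 2 and the triangle inequality for the vector of these square roots give

$$|\sqrt{w_\delta}-\sqrt{w_{\delta'}}|\le C\{|\xi_\delta-\xi_{\delta'}|+\|\delta-\delta'\|\}.$$

Since the densities are bounded,

$$\|w_\delta-w_{\delta'}\|+\|\sqrt{w_\delta}-\sqrt{w_{\delta'}}\|\le C\|\delta-\delta'\|. \tag{S.9}$$

The loss of any estimator is at least $c\,d(\hat h,h)^2$, where $d(g,g')=\min_O\|Og-g'\|_{L^2(\Omega)}$ is a pseudometric. Let $\tilde h_\delta$ consist of the first $r$ coordinates of $f_\delta/\sigma$. The function $\xi_\delta$ is Lebesgue orthogonal to linear functions. Hence, for any $r\times r$ matrix $A$,

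$$\|\tilde h_\delta-A\tilde h_{\delta'}\|^2=\|(I-A)\tilde h_0\|^2+\sigma^{-2}\|\xi_\delta\mathbf e_1-\xi_{\delta'}A\mathbf e_1\|^2.$$

The first term on the right is at least $c|I-A|^2$. The triangle inequality then gives

$$\|\delta-\delta'\|\le C\inf_A\|\tilde h_\delta-A\tilde h_{\delta'}\|. \tag{S.10}$$

*Step 3: the term in $N$.* Take $r'=r$ and the models $(w_{\delta_\theta},\tilde h_{\delta_\theta})$, with $J=\lceil N^{1/(2\beta+1)}\rceil$ and $\varepsilon=c_0J^{-\beta}$. They belong to $\mathcal P_0$. By (S.6), (S.8) and (S.9), neighboring models are at squared Hellinger distance at most $CN\varepsilon^2/J\le1$.

Given $\hat h$, let $\hat\theta$ label the index nearest to it in $d$. By (S.6), (S.7) and (S.10), the loss is at least $c\varepsilon^2d_H(\hat\theta,\theta)/J$. Assouad's lemma gives

$$\mathcal R\ge c\varepsilon^2\ge cN^{-2\beta/(2\beta+1)}.$$

*Step 4: the term in $\eta$.* Let $\eta>0$, and keep the design fixed at $w_0$ with $r'=r$. Take $J=\lceil n^{1/(2m+1)}\rceil$ and $\varepsilon=c_0\min(\eta,J^{-m})$.

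Under $w_0$, Proposition 2 and admissibility give $E[\xi_\delta\mid f_0(X)]=0$. So $\tilde h_\delta$ is standardized by dividing its first coordinate by $(1+P\xi_\delta^2/\sigma^2)^{1/2}$. Call the result $\bar h_\delta$. It satisfies $\|\bar h_\delta-\bar h_{\delta'}\|\le C\|\delta-\delta'\|$. By (S.7) and (S.10), it also satisfies $d(\bar h_\delta,\bar h_{\delta'})\ge c\|\delta-\delta'\|$.

By (4.2) and (S.9), the model $(w_0,\bar h_{\delta_\theta})$ violates linearity by at most $C\varepsilon\le\eta$. It therefore lies in $\mathcal P_\eta$. For neighboring models, (S.8) is at most $Cn\varepsilon^2/J\le1$. As in Step 3,

$$\mathcal R\ge c\varepsilon^2\ge c\min(\eta^2,n^{-2m/(2m+1)}).$$

*Step 5: the term $1/n$.* Let $p\ge3r+3$, and take the design $w_0$ with $r'=r+1$. Let $U_\vartheta$ have columns $\mathbf e_1,\ldots,\mathbf e_{r-1}$ and $\mathbf e_r\cos\vartheta+\mathbf e_{r+1}\sin\vartheta$. Consider the indices $U_\vartheta^Tf_0/\sigma$ for $\vartheta=0$ and $\vartheta=c_0n^{-1/2}$. Both models lie in $\mathcal P_0$, and (S.8) is at most one.

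For every orthogonal $O$, we have $|OU_0^T-U_\vartheta^T|\ge|\sin\vartheta|$. By (S.7), the two indices are at distance at least $cn^{-1/2}$ in $d$. Assouad's lemma with $J=1$ gives $\mathcal R\ge c/n$. This completes the proof of Theorem 1(ii). ∎

*The lower bound in Proposition 3.* Take $J=\lceil n^{1/(2m+1)}\rceil$ and $\varepsilon=c_0J^{-m}$, so that $\|\delta_\theta\|_{W^m}\le1$. For the indices of Section 4.2,

$$\|h_\delta\mp h_{\delta'}\|_P^2=2P[1\mp\cos(\delta-\delta')].$$

On the family $\{\delta_\theta\}$, both $\|h_\delta-h_{\delta'}\|_P$ and the distance up to sign are therefore comparable to $\|\delta-\delta'\|$. The response probabilities are bounded away from zero, so neighboring models are at squared Hellinger distance at most $Cn\varepsilon^2/J\le1$. Assouad's lemma gives risk at least $c\varepsilon^2\ge cn^{-2m/(2m+1)}$. ∎
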